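# Safety-Critical Control of Euler–Lagrange Systems Among Uniformly Enlarged Ball Obstacles: Worst-Case Robustness Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cascade safety controller of Liu, Wu, Liu and Jiang requires a distance condition on its ball obstacles. This paper asks how much velocity-tracking error can be tolerated without that condition, if all balls are kept and the designer may only add a common amount, at most $\varepsilon$, to their squared radii. We consider $N$ balls of comparable radii in a fixed bounded region of $\mathbb R^n$, with $\varepsilon$ small. For $n\ge6$, the best ratio of robustness margin to speed that can always be guaranteed has order $\sqrt\varepsilon\,N^{-\lceil n/2\rceil/2}$. For $n=4,5$ the same holds up to powers of $\log N$. For $n=2,3$ the ratio is bounded below independently of $N$, with worst-case values $\Theta(\varepsilon)$ and $\exp(-\Theta(\varepsilon^{-1/2}))$, respectively. In even dimensions the exponent of $N$ is unchanged if all radii are equal. An explicit Lipschitz outer-loop law attains the guaranteed margins. It keeps the Euler–Lagrange system safe if the tracking gain is large enough and the initial tracking error is small enough.

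## I. Introduction

Control barrier functions express safety as linear constraints on a control input, which a quadratic program (QP) can enforce [2]. For an Euler–Lagrange (EL) system, one may impose these constraints on a velocity reference and track the reference with an inner loop. The constraints must then hold with a margin that absorbs the tracking error.

Liu, Wu, Liu and Jiang [1] develop such a design under a speed limit, with the unsafe configurations covered by thousands of balls. To obtain feasibility, they assume that balls which are simultaneously near a free configuration have nearby centres. They suggest meeting this condition by refining the cover, enlarging the balls and adding further balls. Enlargement is the simplest of these operations, since it involves a single parameter. This leads to the question studied here: *for an arbitrary family of balls, what margin can be secured by slight enlargement alone, and does it survive as the number of balls grows?*

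Later work on Lipschitz safety filters does not answer this question. Feasible sets are reshaped in [3], [4] to obtain Lipschitz solutions, and the estimate in [3] is expressed through a feasible input that must be supplied. The smoothing results of [5] assume a regularity condition on the boundary of the safe set.

For equal radii, the underlying geometric quantity is the critical function of the set of centres [6]. Ferry [7] and Fu [8] showed that the distance function to a compact set in $\mathbb R^2$ or $\mathbb R^3$ has a null set of critical values, and Ferry showed that this fails in $\mathbb R^4$. Rataj and Zajíček [9] obtained optimal smallness conditions in the plane. A packing estimate of order $N^{1/n}\log N$, of the kind needed below for three degrees of freedom, appears in the recent preprint [10]. These results suggest a threshold at dimension four, but give no rate in the number of balls beyond it.

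For finite families, the Upper Bound Theorem [11] limits the number of critical configurations to $O(N^{\lceil n/2\rceil})$. Edelsbrunner and Pach [12] attain this order with constructions inspired by Lenz's orthogonal circles. Their critical radii fall into a few tight groups, which a designer can avoid. An obstruction to enlargement requires the same number of critical levels to be spread evenly over an interval that does not shrink with $N$.

This paper constructs such obstructions and a controller that matches them. The resulting worst-case ratios of margin to speed, for small $\varepsilon$ and under Assumption 3 with a large enough fixed bound $\Lambda$, are as follows.

| Degrees of freedom | Order of the best guaranteed ratio |
|---|---|
| $n=2$ | $\max\{\varepsilon,\sqrt{\varepsilon/N}\}$ |
| $n=3$ | $\exp(-\Theta(\varepsilon^{-1/2}))$, with $N$ unrestricted |
| $n=4,5$ | $\sqrt\varepsilon\,N^{-\lceil n/2\rceil/2}$, up to powers of $\log N$ |
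| $n\ge6$ | $\sqrt\varepsilon\,N^{-\lceil n/2\rceil/2}$ |

In the same sense, the least ratio of Lipschitz constant to margin is the inverse square of each entry. The main contribution is the case $n\ge4$. The binary digits of the level are distributed among orthogonal planes, and the radii are chosen so that the contributions of the planes add exactly. In odd dimensions, a short row of balls on the remaining axis supplies the last digits.

Section II formulates the problem. Section III selects the enlargement and designs the controller. Section IV constructs the worst-case obstacles, and Section V concludes.

*Notations.* We write $|\cdot|$ for the Euclidean norm and for the size of a finite set, and $\operatorname{conv}$ for the convex hull. Throughout, $n\ge2$ and $r=\lceil n/2\rceil$. Positive constants $c,C$ may change from line to line and depend only on $n$ and $\Lambda$.

## II. Problem Formulation

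Consider the EL system

$$M(q)\ddot q+\mathcal C(q,\dot q)\dot q+\mathcal N(q,\dot q)=u,\qquad q\in\mathbb R^n, \tag{1}$$

with speed limit $|\dot q|\le\bar v$ and velocity command $v_c(t)$.

**Assumption 1.** The matrix $M$ is symmetric and $C^1$, with $\mu_1I\le M(q)\le\mu_2I$ for positive constants $\mu_1,\mu_2$. The maps $\mathcal C,\mathcal N$ are locally Lipschitz, and $\dot M-2\mathcal C$ is skew-symmetric.

**Assumption 2.** The command $v_c$ is Lipschitz in time with constant $v_c^d$.

**Assumption 3.** The obstacles are $N$ balls with centres $a_i$ and radii $d_i$, where $|a_i|\le\Lambda$ and $1\le d_i\le\Lambda$.

Nothing is assumed about the relative positions of the balls. Define

$$p_i(q)=|q-a_i|^2-d_i^2,\qquad p=\min_ip_i.$$

Given $0<\varepsilon\le1$, the designer chooses a *level* $\tau\in[0,\varepsilon]$ and replaces each $d_i^2$ by $d_i^2+\tau$. For equal radii, this just means choosing a slightly larger common radius. The barrier functions and the safe set become

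$$h_i(q)=|q-a_i|-\sqrt{d_i^2+\tau},\qquad S_\tau=\{q:p(q)\ge\tau\}.$$

Let $l_i(q)=(a_i-q)/|a_i-q|$. An outer-loop law $v^*=\varphi(q,v_c)$ is *admissible*, with margin $d_r>0$ and speed $V$, if for some class $\mathcal K$ function $\alpha$,

$$l_i^T(q)\varphi(q,v_c)\le\alpha(h_i(q))-d_r,\qquad|\varphi(q,v_c)|\le V \tag{2}$$

for all $i$, all $q\in S_\tau$ and all $v_c$. These are the requirements of [1], where $V=\bar v-d_r$. We denote by $L$ a Lipschitz constant of $\varphi$ with respect to $q\in S_\tau$.

The problem is to choose $\tau$ and $\varphi$ so that $d_r/V$ is large and $L/d_r$ is small. The first ratio is the relative tracking error that can be tolerated. The second governs the sufficient inner-loop gain, both in [1] and below.

## III. Cascade Controller Design

Define

$$I(q)=\{i:p_i(q)=p(q)\},\quad H(q)=\operatorname{conv}\{a_i:i\in I(q)\},\quad G(q)=\operatorname{dist}(q,H(q)).$$

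We repeatedly use the identity

$$p_i(y)=p_i(x)+2(x-a_i)^T(y-x)+|y-x|^2. \tag{3}$$

Averaging it over $I(x)$ gives

$$p(y)\le p(x)+2(x-\bar a)^T(y-x)+|y-x|^2\qquad\text{for all }\bar a\in H(x). \tag{4}$$

Call a level $\tau$ *$\eta$-regular* if $G(q)\ge\eta$ whenever $\tau\le p(q)\le\tau+\eta^2$. We first find a regular level and then design the controller at that level.

### A. Selection of the Enlargement

The following packing lemma is used only for $n=3$. In view of [10], no priority is claimed for it. A proof is included for completeness.

**Lemma 1.** *Let $Z\subset\mathbb R^2$ be finite, of diameter at most $2^J$ for an integer $J\ge1$. Suppose that $f:Z\to\mathbb R$ satisfies*

$$1\le|f(z)-f(z')|\le|z-z'|^2\qquad\text{for }z\ne z'. \tag{5}$$

*Then $|Z|\le C4^J/J^2$.*

*Proof.* A $j$-square is a half-open dyadic square of side $2^j$. It is *occupied* if it meets $Z$. Let $A_j$ be the infimum, over all nonempty finite sets satisfying (5), of the area of the occupied $j$-squares divided by $|Z|$. The sequence $A_j$ is nondecreasing, and $A_0\ge1/4$ because the points are 1-separated. We show that

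$$A_{3k}\ge\min\{4^k/288,\ (ckA_k)^{2/3}\},\qquad k\ge1. \tag{6}$$

Induction then gives $A_k\ge c'k^2$ for powers of 3, with $c'$ small enough. By monotonicity, $A_k\ge c'k^2/9$ for all $k\ge1$. This proves the lemma, since at most four $J$-squares are occupied.

To prove (6), fix any nonempty finite $Z$ satisfying (5), and let its occupied $3k$-squares have area $A|Z|$. We may assume $A\le4^k/288$. Set

$$\delta(y)=\operatorname{dist}(y,Z),\qquad F(y)=\min_{z\in Z}\{f(z)+2|y-z|^2\}.$$

By (5), $F=f$ on $Z$. A minimizer at distance $s$ from $y$ satisfies $2s^2\le(s+\delta)^2+2\delta^2$, so $s\le3\delta$. Hence $F$ varies along any segment by at most $12\int\delta$.

**(a) Chaining.** Let $Q$ be an occupied $j$-square with $k\le j<3k$, and let $\hat Q$ be its parent. Among the horizontal segments that span the closure of $\hat Q$ and meet the closure of $Q$, choose one minimizing $\int\delta$. Choose a vertical segment in the same way. Let $y_Q$ be their crossing point, and let $\omega(Q)$ be the larger of the two minima.

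The horizontal segment of a square meets the vertical segment of its parent. Writing $Q_j(z)$ for the $j$-square containing $z\in Z$, we obtain

$$|f(z)-F(y_{Q_j(z)})|\le12\cdot4^k+24\sum_{i=k}^j\omega(Q_i(z)). \tag{7}$$

**(b) Most points lie in many heavy squares.** For an integer $s\ge0$, put $\beta_s=(2^s/(1152A))^{1/2}$. Call a $j$-square $Q$ as in (a) *$s$-heavy* if $\omega(Q)\ge(\beta_s2^j)^2$.

Fix $2k\le j<3k$ and put $T=4^j/(12A)\ge24\cdot4^k$. The values of $f$ are 1-separated. Therefore the left side of (7) is at most $T$ for no more than $3T\cdot A|Z|4^{-j}=|Z|/4$ points.

For every other point, the sum in (7) exceeds $4^j/(576A)$. Some $s\in[0,j-k]$ then satisfies $\omega(Q_{j-s}(z))\ge2^{-s-1}4^j/(576A)$, which says that $Q_{j-s}(z)$ is $s$-heavy.

Consequently, at least half of the points have this property for at least $k/2$ values of $j$. Their $k$-squares have total area at least $A_k|Z|/2$. Thus

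$$\sum_{s\ge0}\ \sum_{Q\ s\text{-heavy}}\operatorname{area}(Q)\ge kA_k|Z|/4. \tag{8}$$

**(c) Heavy squares have small total area.** Let $Q$ be an $s$-heavy $j$-square, and put $h=\beta_s2^j$ and $\kappa=\min\{\delta/h,h/\delta\}$. In one of the two directions, every segment considered in (a) satisfies $\int\delta\ge h^2$.

Each such segment satisfies $\int\kappa\ge h/6$. This is immediate if $\delta\le h$ along it. Otherwise it contains a point where $\delta=\delta_0\in(h,2\sqrt2\,2^j]$, and $\kappa\ge3h/(4\delta_0)$ on an adjacent piece of length $\delta_0/4$.

Integration over the segments gives $\operatorname{area}(Q)\le(6/\beta_s)\int_{\hat Q}\kappa$. A parent has four children, and at any point the sum of $\kappa$ over $j$ is at most 4. Hence the $s$-heavy squares have total area at most $96A|Z|/\beta_s$. Summing over $s$ and using (8) gives $kA_k\le CA^{3/2}$, which proves (6). ∎

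**Proposition 1.** *Under Assumption 3, let $0<\eta\le1/2$. The levels in $[0,1]$ that are not $\eta$-regular can be covered by intervals of total length at most*

- *(a) $C\eta^2N^r$, for every $n$;*
- *(b) $C\eta$ if $n=2$, and $C/\log^2(1/\eta)$ if $n=3$.*

*Proof.* **(a) Counting active sets.** For an index set $I$, put $\tau_I=\min_y\max_{i\in I}p_i(y)$. Let $\bar a$ be the point of $H(q)$ nearest to $q$. For $i\in I(q)$ we have $(q-\bar a)^T(a_i-\bar a)\le0$, so (3) gives $p_i(\bar a)\le p(q)-G(q)^2$. Conversely, averaging (3) shows that $\max_{i\in I(q)}p_i(y)\ge p(q)-G(q)^2$ for all $y$. Therefore

$$\tau_{I(q)}=p(q)-G(q)^2.$$

Every level that is not $\eta$-regular thus lies within $\eta^2$ of some $\tau_{I(q)}$.

Now consider the convex function

$$\psi(q)=|q|^2-p(q)=\max_i\{2a_i^Tq-|a_i|^2+d_i^2\}.$$

Distinct sets $I(q)$ correspond to distinct faces of its epigraph. By the Upper Bound Theorem [11], a polyhedron in $\mathbb R^{n+1}$ defined by $N$ inequalities has at most $CN^{\lfloor(n+1)/2\rfloor}$ faces. This proves (a).

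**(b) Reduction by one dimension.** Take a maximal $4\eta^2$-separated set of levels in $[0,1]$ that are not $\eta$-regular. For each such $\tau$, choose a witness $x$ with $\tau\le p(x)\le\tau+\eta^2$ and $G(x)<\eta$. It suffices to bound the number of witnesses and multiply by $8\eta^2$.

By (4), distinct witnesses satisfy the following approximate form of an inequality of Ferry:

$$3\eta^2\le|p(x)-p(y)|\le|x-y|^2+2\eta|x-y|.$$

Hence $|x-y|\ge\eta$ and $|p(x)-p(y)|\le3|x-y|^2$.

For each witness, choose $i\in I(x)$ and put $b(x)=a_i-x$, so that $1\le|b(x)|\le\Lambda+2$. Divide the witnesses into at most $C$ classes, within each of which both $x$ and $b(x)$ vary by at most $1/20$. Within a class, (3) gives

$$b(x)^T(y-x)\le2|y-x|^2\le|y-x|/10.$$

Fix one vector $b=b(x_0)$ from the class. Using the last inequality in both orders yields $|b^T(y-x)|\le\frac3{20}|y-x|$. The orthogonal projection $\pi$ onto $b^\perp$ therefore satisfies $|\pi(y-x)|\ge|y-x|/2$.

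The points $z=2\pi(x)/\eta$, with values $f(z)=p(x)/(3\eta^2)$, satisfy (5). They form a set of diameter at most $1/\eta$ in a space of dimension $n-1$. For $n=2$ there are at most $1+1/\eta$ of them. For $n=3$, Lemma 1 bounds their number by $C\eta^{-2}/\log^2(1/\eta)$. ∎

### B. QP-Based Outer-Loop Control Law

Let $\tau\in[0,1]$ be $\eta$-regular, with $0<\eta\le1/2$. An escape direction is obtained from a proximal step, as in Lasry–Lions regularization [13]:

$$y(q)=\operatorname*{argmin}_y\{\psi(y)+|y-2q|^2\},\qquad w=y(q)-q,\qquad\hat w=\frac{w}{\max\{|w|,\eta/2\}}.$$

With an epigraph variable for $\psi$, this is a QP whose constraints do not depend on $q$.

Let $\theta(q)$ be $1-\min_ih_i(q)/\eta$, clipped to $[0,1]$. In the spirit of [4], we replace all the constraints by a single ball constraint:

$$\varphi(q,v_c)=\operatorname*{argmin}_v|v-v_c|^2\quad\text{s.t.}\quad|v-\theta V\hat w|\le(1-\theta)V. \tag{9}$$

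If $\min_ih_i(q)\ge\eta$ and $|v_c|\le V$, this law leaves the command unchanged.

**Proposition 2.** *Under Assumption 3, the law (9) is admissible with $d_r=\eta V/(4\Lambda)$ and $\alpha(h)=5Vh/\eta$. It is globally Lipschitz, with constant $L=4V/\eta$ in $q$ and constant $1$ in $v_c$.*

*Proof.* **(a) Lipschitz continuity and speed.** Since $\partial\psi(y)=2H(y)$, the optimality condition for $y=y(q)$ reads

$$q-w=y-2w\in H(y). \tag{10}$$

For two configurations, monotonicity of $\partial\psi$ gives $(\Delta q-\Delta w)^T(\Delta q+\Delta w)\ge0$. Hence $w$ is 1-Lipschitz. The vector $\hat w$ is the projection of $2w/\eta$ onto the unit ball, so it is $(2/\eta)$-Lipschitz.

The centre and the radius in (9) therefore have Lipschitz constants $3V/\eta$ and $V/\eta$. Projection onto a ball is 1-Lipschitz in each of the centre, the radius and the projected point. This gives the stated constants. Also, $|\varphi|\le\theta V+(1-\theta)V=V$.

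**(b) Position constraints.** Let $q\in S_\tau$ and $\rho=\max\{|w|,\eta/2\}$. By (4) and (10),

$$p(y)\ge p(q)+3|w|^2,\qquad G(y)\le2|w|.$$

If $|w|<\eta/2$, regularity forces $p(y)>\tau+\eta^2$. In all cases, therefore, $p_i(y)\ge\tau+3\rho^2$ for every $i$. By (3),

$$(q-a_i)^Tw\ge\rho^2-\tfrac12(p_i(q)-\tau)\ge\rho^2-h_i(q)|q-a_i|.$$

The enlarged radii lie in $[1,2\Lambda]$, so $1/|q-a_i|\ge1/(2\Lambda)-h_i$. Dividing the last display by $\rho|q-a_i|$ gives

$$l_i^T\hat w\le-\frac{\eta}{4\Lambda}+\frac{3h_i}{\eta}.$$

Finally, $|\varphi-V\hat w|\le2(1-\theta)V\le2Vh_i/\eta$, and (2) follows. ∎

### C. Synthesis with the Inner Loop

Choose $V$ so that $V+d_r=\bar v$. With $v^*=\varphi(q,v_c)$ and $\tilde v=\dot q-v^*$, we use the tracking law of [1]:

$$u=\mathcal N(q,\dot q)+\mathcal C(q,\dot q)v^*-k_D\tilde v. \tag{11}$$

**Theorem 1.** *Under Assumptions 1–3, let $0<\varepsilon\le1$ and*

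$$\eta=c\sqrt\varepsilon\,N^{-r/2}.$$

*One may instead take $\eta=c\varepsilon$ if $n=2$, or $\eta=\exp(-C/\sqrt\varepsilon)$ if $n=3$. Then there is a level $\tau\in[0,\varepsilon]$ at which (9) is admissible with*

$$d_r/V=\eta/(4\Lambda),\qquad L/d_r=16\Lambda/\eta^2.$$

*Suppose in addition that*

$$k_D>\frac{\mu_2^{3/2}(L\bar v+v_c^d)}{\mu_1^{1/2}d_r},$$

*and that initially $q\in S_\tau$ and $\tilde v^TM(q)\tilde v<\mu_1d_r^2$. Then the closed loop (1), (9), (11) satisfies $q(t)\in S_\tau$ and $|\dot q(t)|\le\bar v$ for all $t\ge0$.*

*Proof.* For suitable constants, $\eta\le1/2$ and the intervals of Proposition 1 have total length less than $\varepsilon$. Hence some $\tau\in[0,\varepsilon]$ is $\eta$-regular, and Proposition 2 applies.

Let $W=\tilde v^TM\tilde v$. As long as $W<\mu_1d_r^2$, we have $|\tilde v|<d_r$ and $|\dot q|\le\bar v$. Thus $|\dot v^*|\le L\bar v+v_c^d$ almost everywhere, and skew-symmetry gives

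$$\dot W=-2k_D|\tilde v|^2-2\tilde v^TM\dot v^*\le-\frac{2k_D}{\mu_2}W+2\sqrt{\mu_2W}\,(L\bar v+v_c^d).$$

It follows that

$$W(t)\le\max\{W(0),\ \mu_2^3(L\bar v+v_c^d)^2/k_D^2\}<\mu_1d_r^2.$$

The speed bound therefore persists, and the solution exists for all $t\ge0$. Whenever $q\in S_\tau$ and $h_i(q)=0$, (2) gives $\dot h_i\ge d_r-|\tilde v|>0$. So $q$ cannot leave $S_\tau$. ∎

## IV. Worst-Case Families of Ball Obstacles

This section bounds what any choice of level and outer-loop law can achieve. Its constants depend only on $n$.

### A. An Obstruction to Admissible Control Laws

An *$\eta$-neck* consists of a point $q_0$, a unit vector $e$ and an index set $I$ such that

- $q_0\in\operatorname{conv}\{a_i:i\in I\}$, and $e$ is orthogonal to $a_i-q_0$ for all $i\in I$;
- $I\subseteq I(q_0+se)$ whenever $|s|\le\eta$.

We say that the neck *blocks* the levels in $[p(q_0),\,p(q_0)+\eta^2]$.

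**Lemma 2.** *Under Assumption 3, if an $\eta$-neck blocks $\tau\ge0$, then every admissible law at level $\tau$ has $d_r/V\le\eta$ and $L/d_r\ge\eta^{-2}$.*

*Proof.* Put $s=\sqrt{\tau-p(q_0)}\le\eta$ and $q^\pm=q_0\pm se$. Then $q^\pm\in S_\tau$ and $h_i(q^\pm)=0$ for $i\in I$. By (2),

$$(q^\pm-a_i)^T\varphi(q^\pm,v_c)\ge d_r|q^\pm-a_i|\ge d_r.$$

Averaging with the weights that represent $q_0$ gives $\pm s\,e^T\varphi(q^\pm,v_c)\ge d_r$. Hence $s>0$, $d_r\le sV$ and $2d_r/s\le2sL$. ∎

### B. Blocking an Interval of Levels

We first distribute binary digits among $k$ sets. For integers $k\ge2$ and $J\ge1$, define

$$U_j=\Big\{\sum_{l=0}^{J-1}\xi_l2^{kl+j-1}:\xi_l\in\{0,1\}\Big\},\qquad j=1,\dots,k.$$

Each integer in $[0,2^{kJ})$ is uniquely a sum $u_1+\dots+u_k$ with $u_j\in U_j$. Put $\Gamma=J$ if $k=2$, and $\Gamma=4$ if $k\ge3$.

**Lemma 3.** *There are increasing maps $x_j:U_j\to[0,\Gamma2^{kJ/2}]$ with $x_j(0)=0$ and $|x_j(u)-x_j(u')|^2\ge|u-u'|$.*

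*Proof.* Let $x_j$ increase by $\sqrt{u'-u}$ between consecutive elements $u<u'$. The inequality follows from subadditivity of the square root. A step that switches digit $l$ on has size at most $2^{k(l+1)}$ and occurs $2^{J-1-l}$ times. The total increase is therefore at most

$$2^{kJ/2}\sum_{i=0}^{J-1}2^{-i(k/2-1)}\le\Gamma2^{kJ/2}.\qquad∎$$

**Proposition 3.** *Let $n\ge4$, $k=\lfloor n/2\rfloor$, $m=2^J$ and $\tau_0\in[0,1]$. Suppose that $\Delta>0$ and that $\ell=\Gamma\sqrt\Delta$ is at most a sufficiently small constant $c$. Then there is a family of at most $(k+3)m$ balls, satisfying Assumption 3 with $\Lambda=C$, in which every level in $[\tau_0,\tau_0+\Delta]$ is blocked by an $\eta$-neck, where $\eta=\sqrt\Delta\,m^{-r/2}$.*

*Proof.* **(a) The balls.** Choose an orthonormal basis $e_1,e_1',\dots,e_k,e_k'$, completed by $e_0$ if $n$ is odd. Set

$$\lambda=1/r,\qquad\eta_0=\sqrt\Delta\,m^{-k/2},\qquad B=\frac{2+\tau_0}{k\lambda^2}.$$

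Thus $\eta_0^2=\eta^2$ for even $n$, and $\eta_0^2=m\eta^2$ for odd $n$.

For each $j$ and each $u\in U_j$, take the *planar ball* with centre

$$a=\sqrt b\,(\cos\phi\,e_j+\sin\phi\,e_j'),\qquad b=B+\frac{\eta_0^2u}{\lambda^2},\qquad\phi=\frac{8\eta_0x_j(u)}{\lambda},$$

and squared radius $2+(1-2\lambda)b$.

If $n$ is odd, also take the *axial balls* with centres $ze_0$ and squared radii $2+(1-\lambda)z^2-\eta z/2$, where $z=l\eta/\lambda$ and $l=0,\dots,2m$. In this case $r\ge3$, so

$$(m\eta)^2\le\Delta,\qquad(m\eta)^3\le\Delta\eta. \tag{12}$$

All centres and radii are bounded by $C$, and all squared radii are at least 2. The function $p_i$ of each ball has the form $|q|^2-2+2g(q)$, with

$$g_a(q)=\lambda|a|^2-a^Tq,\qquad g_z(q)=\frac\lambda2z^2+\frac\eta4z-z\,e_0^Tq$$

for planar and axial balls, respectively. The active balls are those that minimize $g$.

The angles lie in $[0,8\ell/\lambda]\subset[0,\pi]$, and $b\ge1$. By Lemma 3, distinct centres $a,a'$ in the same plane are at a distance

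$$D\ge\tfrac12|\phi-\phi'|\ge4\eta_0\sqrt{|u-u'|}/\lambda.$$

Consequently,

$$|b-b'|\le D^2/16,\qquad\eta\le\lambda D/4. \tag{13}$$

**(b) The necks.** Select one digit value $u_j\in U_j$ for each plane, and write $a_j$ for the corresponding centre and $b_j=|a_j|^2$. For odd $n$, select also an axial ball $z$. For even $n$, put $z=0$ and omit all terms involving $e_0$. Define

$$\Sigma=\sum_{j=1}^k\frac1{b_j},\qquad\gamma=\frac{z(\eta/4-\lambda z/2)}{1+\Sigma z^2},\qquad\lambda_j=\lambda-\frac{\gamma}{b_j},$$

$$q_0=\sum_{j=1}^k\lambda_ja_j+(\lambda+\gamma\Sigma)\,ze_0.$$

The $r$ weights in this expression sum to one. By (12), $|\gamma|\le C\Delta$ and $|\gamma\Sigma z|\le C\Delta\eta$. For small $c$, each weight is therefore within $\lambda/4$ of $\lambda$, and $|\gamma\Sigma z|\le\eta/4$. In particular, $q_0$ lies in the convex hull of the selected centres.

Let $e$ be a unit vector in the first plane orthogonal to $a_1$. It is orthogonal to $q_0$ and to all selected centres. Substitution shows that $g(q_0+se)=\gamma$ for every selected ball.

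Now let $|s|\le\eta$. For another centre $a'$ in plane $j$, at distance $D$ from $a_j$, (13) gives

$$\begin{aligned}g_{a'}(q_0+se)-\gamma&=\frac{\lambda_j}2D^2+\Big(\lambda-\frac{\lambda_j}2\Big)(b'-b_j)-s\,e^T(a'-a_j)\\&\ge\Big(\frac38-\frac1{16}-\frac14\Big)\lambda D^2>0.\end{aligned}$$

For another axial ball we have $|z'-z|\ge\eta/\lambda$, and hence

$$g_{z'}(q_0+se)-\gamma=\frac\lambda2(z'-z)^2+(z'-z)\Big(\frac\eta4-\gamma\Sigma z\Big)\ge0.$$

Thus every selection produces an $\eta$-neck.

**(c) The blocked levels.** Expanding $p(q_0)=|q_0|^2-2+2\gamma$ yields

$$p(q_0)=T+\frac{\lambda\eta z}2+E(z),$$

where

$$T=\tau_0+\eta_0^2\sum_{j=1}^ku_j,\qquad E(z)=\frac{\Sigma z^2(\eta/4-\lambda z/2)^2}{1+\Sigma z^2}.$$

For even $n$, the neck blocks $[T,T+\eta_0^2]$.

For odd $n$, fix the $u_j$ and let $l$ run from $0$ to $2m$. We have $\lambda\eta z/2=l\eta^2/2$, $E\ge0$ and $E(0)=0$. By (12), $|E'|\le C\Delta\eta$ on $[0,2m\eta/\lambda]$. Thus $p(q_0)$ starts at $T$, rises by at most $\eta^2$ at each step, and ends at or above $T+m\eta^2$. These necks together again block $[T,T+\eta_0^2]$.

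Finally, $\sum_ju_j$ takes every integer value from $0$ to $m^k-1$, and $m^k\eta_0^2=\Delta$. ∎

### C. Limits on the Margin and the Lipschitz Constant

**Theorem 2.** *For each $n\ge2$ there are constants $\Lambda_n,\varepsilon_n,N_n,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_n$ and $N\ge N_n$, and set*

$$\bar\eta=C\sqrt\varepsilon\times\begin{cases}\max\{N^{-1/2},\sqrt\varepsilon\},&n=2,\\ \max\{N^{-1/2},2^{-1/\sqrt\varepsilon}\},&n=3,\\ (N/\log^6N)^{-r/2},&n=4,5,\\ N^{-r/2},&n\ge6.\end{cases}$$

*There is a family of at most $N$ balls, satisfying Assumption 3 with $\Lambda=\Lambda_n$, such that every admissible law at every level $\tau\in[0,\varepsilon]$ satisfies*

$$d_r/V\le\bar\eta,\qquad L/d_r\ge\bar\eta^{-2}.$$

*The radii can be taken equal if $n\le4$, or if $n\ge8$ is even. They can also be taken equal for $n=6$, provided that $N$ is replaced by $N/\log^6N$ in $\bar\eta$.*

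*Proof.* By Lemma 2, it suffices to block $[0,\varepsilon]$ by $\eta$-necks with $\eta\le\bar\eta$.

**(a) The case $n\ge6$.** Here $\Gamma=4$. Apply Proposition 3 with $\tau_0=0$, $\Delta=\varepsilon$ and the largest $J$ such that $(k+3)2^J\le N$.

**(b) The cases $n=4,5$.** Now $\Gamma=J$, so we combine several families, each blocking a short interval. Take the largest $J$ with $40J^62^J\le N$. Choose $K=8^{J'}$ with $J'\ge1$ and $J^6\le K\le8J^6$. Put

$$\Delta=\varepsilon/K,\qquad\ell=J\sqrt\Delta\le\sqrt\varepsilon.$$

For $\nu=0,\dots,K-1$, take the family of Proposition 3 with $\tau_0=\nu\Delta$. There are at most $5K2^J\le N$ balls in total, and $\eta\le\sqrt\varepsilon\,2^{-rJ/2}\le\bar\eta$. It remains to place the families in a bounded region without destroying their necks.

Let $P=\operatorname{span}\{e_1-e_2\}$ if $n=4$, and $P=\operatorname{span}\{e_1,e_2\}$ if $n=5$. In both cases $\dim P^\perp=3$. Write $\pi$ and $\pi^\perp$ for the orthogonal projections onto $P$ and $P^\perp$.

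In family $\nu$, call the balls with $u=0$ or $z=0$ *reference balls*. Their neck has the point $o_\nu=\lambda\sqrt B(e_1+e_2)$, where $p=\nu\Delta$. Their centres lie in $o_\nu+P$.

Every other ball differs from its reference ball by at most $C\ell^2$ in the $e_1,e_2$ coordinates and in squared radius, and by at most $C\ell$ in the remaining coordinates. The same coordinate bounds hold between $o_\nu$ and every neck point $q_0+se$ with $|s|\le\eta$. Indeed, $\phi,z,\eta\le C\ell$, while $b-B\le C\ell^2$ and $|\gamma|\le C\ell^2$.

Translate family $\nu$ by $y_\nu-o_\nu$, with $y_\nu\in P^\perp$ to be chosen. Its balls, with centres $a$ and radii $d$, and its neck points $q$ then satisfy

$$\big||\pi a|^2-d^2-\nu\Delta\big|\le C\ell^2,\qquad|\pi^\perp a-y_\nu|\le C\ell,$$

$$|\pi q|\le C\ell^2,\qquad|\pi^\perp q-y_\nu|\le C\ell.$$

At a neck point of family $\nu$, the selected balls therefore have $p_i\le\nu\Delta+C\ell^2$. Every ball of another family $\nu'$ has

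$$p_i\ge\nu'\Delta+\tfrac12|y_\nu-y_{\nu'}|^2-C\ell^2.$$

All necks survive if, for a sufficiently large constant $C_1$,

$$|y_\nu-y_{\nu'}|^2\ge C_1^2\big(\Delta|\nu-\nu'|+\ell^2\big)\qquad\text{for }\nu\ne\nu'. \tag{14}$$

To arrange this, apply Lemma 3 with $(3,J')$ in place of $(k,J)$. Write $\nu=u_1+u_2+u_3$, and let $\operatorname{rk}(u_j)\in\{0,\dots,2^{J'}-1\}$ be the position of $u_j$ in $U_j$ in increasing order. In an orthonormal basis of $P^\perp$, give $y_\nu$ the coordinates

$$C_1\big(\sqrt\Delta\,x_j(u_j)+\ell\operatorname{rk}(u_j)\big),\qquad j=1,2,3.$$

Both summands increase with $u_j$, so (14) holds. Each coordinate is at most $C_1(4\sqrt{\Delta K}+\ell K^{1/3})\le5C_1\sqrt\varepsilon$. The combined family is therefore bounded.

**(c) The cases $n=2,3$.** We use two mirrored layers of balls, in the spirit of Ferry's example. Suppose that $z_0,\dots,z_{m-1}\in\mathbb R^{n-1}$ satisfy $|z_i-z_j|^2\ge|i-j|$. Put $\eta=\sqrt{\varepsilon/m}$ and take the unit balls centred at

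$$\big(4\eta z_i,\ \pm\sqrt{1+i\eta^2}\big).$$

Let $e$ be any unit vector in $\mathbb R^{n-1}$ and let $|s|\le\eta$. At the point $(4\eta z_i+se,0)$, the two balls of pair $i$ give the value $i\eta^2+s^2$. Pair $j\ne i$ gives at least $j\eta^2+9\eta^2|i-j|\ge(i+1)\eta^2$. Thus pair $i$ forms an $\eta$-neck, and these necks block $[0,\varepsilon]$.

For $n=2$, take $z_i=i$ and $m=\min\{\lfloor N/2\rfloor,\lfloor1/\varepsilon\rfloor\}$.

For $n=3$, take $m=4^J$ with $J=\min\{\lfloor\log_4(N/2)\rfloor,\lfloor1/\sqrt\varepsilon\rfloor\}$. Set $z_{u_1+u_2}=(x_1(u_1),x_2(u_2))$, using Lemma 3 with $k=2$.

In both cases $4\eta|z_i|\le6$ and $\eta\le\bar\eta$.

**(d) Equal radii.** The radii are already equal for $n=2,3$, and also for $n=4$, where $\lambda=1/2$. For even $n\ge6$, start from the family in dimension $n-1$, which has the same exponent $r$. Put $R=\Lambda_{n-1}$ and replace each ball by two balls of radius $R$ centred at

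$$\Big(a_i,\ \pm\sqrt{R^2-d_i^2}\Big).$$

On $\mathbb R^{n-1}\times\{0\}$ the functions $p_i$ are unchanged. Every neck remains a neck once both copies of its balls are included. ∎

**Remark 1.** Theorem 2 concerns designs that keep all the constraints. Discarding balls removes the dependence on $N$. Keep a maximal $c\varepsilon$-separated subset of the points $(a_i,d_i)\in\mathbb R^{n+1}$. At most $C\varepsilon^{-(n+1)}$ balls remain, and at every level $\tau\ge\varepsilon/2$ they cover the original obstacles. Proposition 1(a) then gives a level in $[\varepsilon/2,\varepsilon]$ with a margin polynomial in $\varepsilon$. Thus, from four degrees of freedom on, pruning a fine cover can matter for robustness as well as for computation time.

## V. Conclusions

For a bounded family of balls with comparable radii, an arbitrarily small common enlargement can replace the distance condition in cascade safety control of EL systems. The resulting margin is bounded below independently of the number of balls precisely when there are at most three degrees of freedom. In every higher dimension, the worst-case margin decays with exponent $\lceil n/2\rceil/2$, and the ratio of Lipschitz constant to margin grows with exponent $\lceil n/2\rceil$.

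Three points remain open. The first is whether the logarithmic factors in Theorem 2 are necessary. The second is the exponent for equal radii in odd dimensions $n\ge5$: Theorem 1 and the mirroring argument in part (d) only place it between $(n-1)/4$ and $(n+1)/4$. The third is the least inner-loop gain, since the gain condition in Theorem 1 is only shown to be sufficient.
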